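# Tight Task-Eluder Bounds for Black-Box Lifelong Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong learner solves $T$ tasks one after another, each to excess risk $\epsilon$, and can save samples when the tasks share a representation. Wang, Zhang and Vinayak (2025) reduce this problem to multi-task empirical risk minimization (ERM). For representations $\mathcal H$, prediction layers $\mathcal F$ and task-eluder dimension $\Xi$, their reduction uses $\tilde O((T\log|\mathcal F|+\Xi^2\log|\mathcal H|+\Xi^3\log|\mathcal F|)/\epsilon^2)$ samples. We determine how far this bound can be improved by learners that access $\mathcal H$ through optimization queries of polynomial total size. Up to logarithmic factors, exactly two improvements are possible: one can fall back on learning the tasks separately, and one can replace $\Xi^3$ by $\Xi^2\min\{\Xi,\log|\mathcal H|\}$. The lower bound holds for multiclass classification, even with synthetic training data and arbitrary monotone multi-task objectives. We also answer their question about intermediate notions of task independence, with matching upper and lower bounds for every $\ell_p$ notion.

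## 1 Introduction

Related tasks often depend on the same features of the data. When all tasks are available together, multi-task learning pays for these features once (Baxter, 2000). In lifelong learning, each task must be solved before the next is seen (Balcan et al., 2015; Cao et al., 2022). It is natural to ask how well a multi-task solver can be turned into a lifelong learner.

Wang, Zhang and Vinayak (2025), henceforth WZV, give such a reduction for general classes and bounded losses. Write $a=\log|\mathcal H|$ and $b=\log|\mathcal F|$. Their sample complexity is

$$\tilde O\Big(\frac{Tb+\Xi^2a+\Xi^3b}{\epsilon^2}\Big),\tag{1}$$

where $\Xi$ is the task-eluder dimension. Their algorithm updates its representation only $O(\Xi)$ times, and learning one task from scratch costs about $(a+b)/\epsilon^2$. One might therefore expect an overhead linear in $\Xi$.

The higher powers appear because $\Xi$ is defined through the *sum* of the excess risks on earlier tasks. WZV show that using the maximum instead can make the dimension infinite. In their Section 8, they ask whether an intermediate notion gives better sample complexity while remaining bounded on natural classes.

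Our main contributions are:

1. **A lower bound (Theorem 3).** Both $\Xi^2a$ and $\Xi^3b$ are necessary for black-box reductions, whenever $a\ge\Xi\log(2T)$ and (1) improves on learning the tasks separately. The learner may pass synthetic data to the solver, choose any monotone multi-task objective, and output improper predictors.

2. **A matching algorithm (Theorem 4).** When $a<\Xi$, the bound (1) can be improved. Checking tasks at several accuracies, and only a random subset at the high accuracies, replaces $\Xi^3b$ by $\Xi^2ab$. This is again optimal.

3. **The intermediate notions.** Measuring past excess risks in $\ell_p$ gives a dimension $\Xi_p$, with $\Xi_1=\Xi$. Our bounds match for every $p\in[1,\infty]$. We also show that $\Xi_p\le(4\Xi)^p$ for finite $p$, and that $p=2$ gives the best coefficient of $a$ on every class, up to a constant.

The optimal overhead is as follows, up to logarithmic factors and a cap at $Ta$.

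| Assumption | Optimal overhead, multiplied by $\epsilon^2$ |
|---|---|
| $\Xi_1\le D$ | $D^2a+D^2\min\{D,a\}\,b$ |
| $\Xi_p\le D$, $1\le p\le2$ | $D^{2/p}a+D^{2/p}\min\{D,a\}\,b$ |
| $\Xi_p\le D$, $2\le p\le\infty$ | $Da+D\min\{D,a\}^{2/p}\,b$ |

## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $1/\infty=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For sign vectors of equal length, $\Delta(u,v)$ is the fraction of coordinates on which they differ.

### 2.1 Problem formulation

We use the setting of WZV. There are representations $h:\mathcal X\to\mathcal Z$ in a class $\mathcal H$, and prediction layers, or *heads*, $f:\mathcal Z\to\mathbb R$ in a class $\mathcal F$. The loss is $\ell:\mathbb R\times\mathcal Y\to[0,1]$. We write $\mathcal L_P$ for risk under $P$ and $\widehat{\mathcal L}_S$ for empirical risk on a dataset $S$. Unless stated otherwise, the classes are finite, with $\log|\mathcal H|\le a$ and $\log|\mathcal F|\le b$.

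Each predictor $g=f\circ h$ determines a distribution $P_g$ on $\mathcal X\times\mathcal Y$ under which $g$ is Bayes optimal. These distributions have a common marginal $P_X$. Task $t$ has distribution $P_{f_t^*\circ h^*}$ for unknown $h^*\in\mathcal H$ and $f_t^*\in\mathcal F$. Its Bayes risk $\kappa_t$ is known.

During task $t$, the learner adaptively draws samples from that task and then outputs a predictor. It cannot sample the task again later. The output is *accurate* if its risk is at most $\kappa_t+\epsilon$. The goal is to be accurate on all tasks with few samples in total.

### 2.2 Background: multi-task ERM as a black box

Let $R_S(h)=\min_{f\in\mathcal F}\widehat{\mathcal L}_S(f\circ h)$. A *query* consists of nonempty datasets $S_1,\dots,S_m$ over $\mathcal X\times\mathcal Y$, with $m\ge1$, and a coordinatewise nondecreasing function $\Psi:\mathbb R^m\to\mathbb R$. Its *size* is $\sum_i|S_i|$. The oracle returns a complete description of a representation in

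$$\operatorname*{argmin}_{h\in\mathcal H}\ \Psi\big(R_{S_1}(h),\dots,R_{S_m}(h)\big).$$

Multi-task ERM is the case where $\Psi$ is the sum. Weighted, $\ell_p$ and min–max objectives are also allowed. The datasets need not consist of observed examples.

A **$Q$-bounded learner** accesses $\mathcal H$ only through queries, whose total size is at most the integer $Q\ge1$ on every interaction. It knows $\mathcal X,\mathcal Y,\ell,\mathcal F,P_X$, the rule $g\mapsto P_g$, and all numerical parameters. It may randomize and output any predictor, and its memory and computation are unlimited.

Like (1), our upper bound holds for every way of breaking ties. Our lower bound uses a fixed rule that is known to the learner and does not depend on $\mathcal H$.

## 3 Algorithm and complexity measures

### 3.1 The $\ell_p$ task-eluder dimensions

For $h,h'\in\mathcal H$ and $f\in\mathcal F$, let

$$e_f(h'\mid h)=\min_{f'\in\mathcal F}\mathcal L_{P_{f\circ h}}(f'\circ h')-\mathcal L_{P_{f\circ h}}(f\circ h)\ \ge0 .$$

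We abbreviate $e_t(h')=e_{f_t^*}(h'\mid h^*)$.

**Definition 1.** Let $p\in[1,\infty]$. A sequence $f_1,\dots,f_m$ is *$\ell_p$-independent with center $h$* if each $i\in[m]$ has a *witness* $h_i\in\mathcal H$ such that

$$\big\|\big(e_{f_j}(h_i\mid h)\big)_{j<i}\big\|_p\le\epsilon\qquad\text{and}\qquad e_{f_i}(h_i\mid h)>\epsilon/2 .$$

The dimension $\Xi_p$ is the supremum of the lengths of such sequences, over all centers.

Thus $\Xi_1$ is the task-eluder dimension of WZV, and $\Xi_\infty$ corresponds to their pointwise notion.

**Proposition 2.** For $1\le p\le p'<\infty$,

$$\Xi_p\le\Xi_{p'}\le(4\Xi_p)^{p'/p}.$$

Moreover, $\Xi_2\le16\,\Xi_p^{\max\{1,2/p\}}$ for every $p\in[1,\infty]$.

The proof is in Appendix A.

### 3.2 Algorithm

**High-level overview.** We keep the few-shot test of WZV and change what happens when it fails. Suppose that the excess risks of a representation on the failed tasks have $\ell_p$ norm above $\epsilon$. Then, for some dyadic $s$, at least $s$ of them exceed roughly $\epsilon s^{-1/p}$. Detecting one of these $s$ tasks is enough to reject the representation. To reject all such representations at once, it suffices to check about an $a/s$ fraction of the failed tasks at this accuracy.

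Let $D\ge\max\{1,\Xi_p\}$ be an integer and $\epsilon,\delta\in(0,1)$. Let $\mathcal S=\{1,2,4,\dots\}\cap[D]$ and $J=|\mathcal S|\le1+\log_2D$. Set $\Lambda=\log(6TJ/\delta)$, $\bar a=a+\Lambda$ and $\bar b=b+\Lambda$. For $s\in\mathcal S$, set

$$\tau_s=\frac{\epsilon}{(Js)^{1/p}},\qquad q_s=\min\Big\{1,\frac{2\bar a}{s}\Big\},\qquad m_s=\Big\lceil\frac{2}{\tau_s^2}\Big(\bar b+\frac{\bar a}{s}\Big)\Big\rceil .$$

Note that $q_1=1$.

> **Algorithm 1: Lifelong learning with checks at several scales**
>
> Set $\mathcal M\gets\emptyset$ and obtain some $\hat h\in\mathcal H$ from a query of size one. For $t=1,\dots,T$:
>
> 1. Draw a sample $\tilde S_t$ of size $\lceil8\bar b/\epsilon^2\rceil$. If $R_{\tilde S_t}(\hat h)\le\kappa_t+3\epsilon/4$, output $\hat h$ with its best head on $\tilde S_t$ and go to the next task. Otherwise call task $t$ *failed*.
> 2. For each $s\in\mathcal S$, independently with probability $q_s$, draw a fresh sample $S_{t,s}$ of size $m_s$ and add the *check* $(S_{t,s},\kappa_t+\tau_s/2)$ to $\mathcal M$.
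> 3. Query $\hat h\gets\operatorname{argmin}_{h\in\mathcal H}\max_{(S,\theta)\in\mathcal M}\{R_S(h)-\theta\}$. Output $\hat h$ with its best head on $S_{t,1}$.

## 4 Theoretical guarantees

### 4.1 Warm-up: two benchmarks

Single-task ERM on every task uses $\tilde O(T(a+b)/\epsilon^2)$ samples. A learner that knows $h^*$ uses $\tilde O(Tb/\epsilon^2)$. When $a\le b$, these rates agree, so we focus on $a\ge b$.

The position of the optimum between the benchmarks is governed by

$$V_p(D,a,b)=\max_{s\in[D]}\ D\,s^{2/p-1}\big(a+\min\{s,a\}\,b\big).$$

For $p\le2$, the maximum is at $s=D$. For $p\ge2$, the first summand is largest at $s=1$ and the second near $s=\min\{D,a\}$. This gives the table in Section 1.

### 4.2 Main results

**Theorem 3 (Lower bound).** There are universal constants $c,C>0$ with the following property. Let $p\in[1,\infty]$, let $T,D\ge1$ be integers, and suppose that

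$$0<\epsilon\le\tfrac1{32},\qquad a\ge b\ge C\log(2T),\qquad Q\le e^{cb}.$$

For every $Q$-bounded learner there is a multiclass problem under the $0$–$1$ loss, with $\log|\mathcal H|\le a$, $\log|\mathcal F|\le b$ and $\Xi_p\le D$, on which the following holds with probability at least $1/2$. Either some output is inaccurate, or the number of samples drawn exceeds

$$\frac{c}{\epsilon^2}\left(Tb+\min\left\{Ta,\ \max_{s\in[D]}D\,s^{2/p-1}\Big(a+\min\Big\{s,\frac{a}{\log 2T}\Big\}b\Big)\right\}\right).$$

In particular, for $p=1$ and $a\ge D\log(2T)$, the lower bound is

$$\Omega\Big(\frac{Tb+\min\{Ta,\ D^2a+D^3b\}}{\epsilon^2}\Big).$$

This matches the better of (1) and single-task ERM. WZV state their theorem with covering numbers. These are at most the cardinalities, so Theorem 3 limits improvements to that statement as well.

**Theorem 4 (Upper bound).** With probability at least $1-\delta$, Algorithm 1 is accurate on all tasks, makes at most $D+1$ queries, and draws

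$$O\Big(\frac{T\bar b+J^3\,V_p(D,\bar a,\bar b)}{\epsilon^2}\Big)$$

samples. The second term also bounds the number of examples stored in $\mathcal M$.

For infinite classes, let $a$ and $b$ be logarithms of covering numbers. A variant then has overhead $\tilde O((D^{\max\{1,2/p\}}a+D^{1+2/p}b)/\epsilon^2)$; see Appendix B.2.

**Corollary 5.** Let $D\le T$, $\epsilon\le1/32$, $Q=\lfloor e^{cb}\rfloor$ and $a\ge b\ge C'\log(2Ta/\epsilon)$, where $C'$ is a large universal constant. Over problems with $\Xi_p\le D$, the minimax sample complexity of $Q$-bounded learners at confidence $2/3$ is

$$\frac{Tb+\min\{Ta,\ V_p(D,a,b)\}}{\epsilon^2},$$

up to factors polylogarithmic in $2T$.

Indeed, one runs the better of Algorithm 1 and single-task ERM. On its success event, each has total query size polynomial in $T,a,1/\epsilon$, and hence at most $Q$.

**Idea of the lower bound.** Take $p=1$. Each task is a noisy choice between two labels from a large label set, and its label pair is unknown until it arrives. On half of the inputs, the target follows a fresh *pattern* with bias of order $\epsilon$. Learning the pattern directly costs $a/\epsilon^2$ samples. For each task, the class contains *decoy* representations that have all earlier patterns right and offer every possible pattern for this task.

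So far the dimension is about $T$. To reduce it, the target follows a *key* on the other half of the inputs, with bias $\gamma\asymp\epsilon/D$. Every decoy has the key wrong. Its small errors sum to more than $\epsilon$ over $D$ tasks, so $\Xi_1\le D$.

The difficulty is that these errors could help the learner. If different decoys had unrelated keys, a random query could select a decoy far along the sequence and reveal many future patterns. We arrange that every such decoy is matched, on every query that avoids future labels, by one that reveals no future pattern. The learner must then learn either the patterns or the key.

With one key of length about $a$, the second option costs $a/\gamma^2\asymp D^2a/\epsilon^2$. For the cubic term, each task has its own key of length about $b$, and a decoy may be exactly right on about $D$ tasks of its choice. The learner must then learn about $D$ keys, at cost $b/\gamma^2$ each. The full proof is in Appendix C.

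## 5 Examples

**Linear and logistic regression.** In their two examples with $k$-dimensional linear representations, WZV prove $\Xi_1=O(k\log(1/\epsilon))$. Proposition 2 gives $\Xi_p\le O(k\log(1/\epsilon))^p$. Every finite $p$ therefore gives a dimension independent of $T$ and of the input dimension.

**Noisy parities.** Let $x$ be uniform on $\mathbb F_2^d$. Take linear maps to $\mathbb F_2^k$ as representations, with $k\le d$, and parities as heads. Flip labels with probability $1/4$, use the $0$–$1$ loss, and let $\epsilon<1/4$.

Every excess risk is $0$ or $1/4$. A sequence is therefore independent exactly when its target parities are linearly independent, so $\Xi_p=k$ for all $p$. The overhead in (1) is $\tilde O(dk^3/\epsilon^2)$, whereas Theorem 4 with $p=2$ gives $\tilde O(dk^2/\epsilon^2)$. This compares the general guarantees; we do not claim optimality for this class.

## 6 Related work

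The setting, the few-shot test and the argument that counts failed tests by an independent sequence are due to WZV. We know of no earlier sample complexity lower bound in terms of their dimension.

The closest lifelong lower bound is that of Cao et al. (2022), who prove $\Omega(dk^{1.5}/\epsilon+kT/\epsilon)$ for linear features. Their learner works through a single-task solver that may return any sufficiently accurate vector. Ours sees the raw samples and has an exact multi-task solver. Methods that aggregate over all representations, such as that of Alquier et al. (2017), use a stronger form of access and lie outside our model.

The eluder dimension is due to Russo and Van Roy (2013). Liu et al. (2022) study an $\ell_1$ version and prove the analogue of the first inequality in Proposition 2. Min–max multi-task objectives appear in Mehta et al. (2012), and guarantees on every task are the subject of collaborative PAC learning (Blum et al., 2017).

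Our construction uses several ideas from lower bounds for online learning. Hiding later stages behind unguessable strings goes back to Blum (1994). Oracle lower bounds were proved by Hazan and Koren (2016) and, with nested hidden coordinates, by Attias et al. (2025). Wu (2026) composes hard instances using a reference execution and a public set that meets every large halfspace. Our reference run follows the same scheme, and Lemma C.4 gives an explicit set of this kind. Okoroafor (2026) uses a code and hidden signs in a black-box sample lower bound for multicalibration. The additional requirement here is to keep the task-eluder dimension at $D$ while the oracle remains unhelpful for many more than $D$ tasks.

## 7 Discussion and future work

Theorem 3 concerns general reductions. It is not an information-theoretic bound for a learner that knows $\mathcal H$. The construction uses $O(T^2Q)$ labels, so it does not restrict algorithms designed for binary labels or particular regression losses.

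Two gaps remain. Our bounds differ by logarithmic factors. Also, Algorithm 1 uses a min–max query. At $p=1$ and $a\ge D$, ordinary multi-task ERM attains the optimal rate by (1), but we have not determined whether it does so in all other regimes.

## Appendix A: Supplementary material for Section 3

**Proof of Proposition 2.** Since $\ell_p$ norms decrease with $p$, the dimension $\Xi_p$ is nondecreasing on $[1,\infty]$.

Take an $\ell_{p'}$-independent sequence of length $m$, and write $e_{ij}=e_{f_j}(h_i\mid h)$. Hölder's inequality gives

$$\sum_{j<i}e_{ij}^p\le m^{1-p/p'}\epsilon^p .$$

Select each index independently with probability $q=\frac12m^{p/p'-1}$. Retain a selected index $i$ if the sum of $e_{ij}^p$ over selected $j<i$ is at most $\epsilon^p$. By Markov's inequality, a selected index is retained with probability at least $1/2$.

The retained indices form an $\ell_p$-independent sequence with the same witnesses. Hence $\Xi_p\ge mq/2=m^{p/p'}/4$. The last claim follows by taking $p'=2$ when $p\le2$, and by monotonicity when $p\ge2$. ∎

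## Appendix B: Supplementary material for the upper bound

### B.1 Proof of Theorem 4

Say that $h$ *passes* a check $(S,\theta)$ if $R_S(h)\le\theta$.

**Clean event.** Consider five conditions.

1. Each test sample estimates the risk of $f\circ\hat h$ to within $\epsilon/4$, for all $f$ and the current $\hat h$.
2. The representation $h^*$ passes every check.
3. On each failed task $t$, every $f\circ h$ with empirical risk at most $\kappa_t+\tau_1/2$ on $S_{t,1}$ has excess risk at most $\tau_1$.
4. At the end of each task, every $h$ that passes all checks satisfies $e_t(h)>\tau_s$ on fewer than $s$ of the failed tasks so far, for each $s\in\mathcal S$.
5. For each $s$, the first $D$ failed tasks create at most $3Dq_s$ checks at scale $s$.

By Hoeffding's inequality and union bounds, conditions 1, 2 and 3 fail with probability at most $2Te^{-\Lambda}$, $TJe^{-\Lambda}$ and $Te^{-\Lambda}$, respectively.

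For condition 4, fix $h$ and $s$. Condition on the history up to a failed test at a task with $e_t(h)>\tau_s$. If a check at scale $s$ is created, $h$ passes it with probability at most

$$|\mathcal F|e^{-m_s\tau_s^2/2}\le e^{-\Lambda-\bar a/s}\le\min\{\tfrac12,e^{-\bar a/s}\}.$$

So $h$ escapes rejection at this task and scale with probability at most $e^{-\bar a/s}$. This is immediate if $q_s=1$. Otherwise the probability is at most $1-q_s/2=1-\bar a/s$.

By successive conditioning, the probability that $s$ such tasks occur and $h$ escapes on the first $s$ of them is at most $e^{-\bar a}$. A union bound over $h$ and $s$ gives $Je^{-\Lambda}$.

Condition 5 is trivial when $q_s=1$. Otherwise the count is dominated by a binomial variable of mean $Dq_s\ge2\bar a$, which exceeds three times its mean with probability at most $e^{-Dq_s}\le e^{-\Lambda}$.

All five conditions therefore hold with probability at least $1-6TJe^{-\Lambda}=1-\delta$. Assume that they do.

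**Correctness.** A successful test gives an accurate output by condition 1. By condition 2, each updated $\hat h$ passes every check. The output on a failed task is then accurate by condition 3, because $\tau_1\le\epsilon$.

**Number of updates.** Suppose that at most $D$ tasks have failed so far. Let $e_{(1)}\ge\dots\ge e_{(D)}$ be the values $e_t(\hat h)$ on those tasks, padded with zeros. Condition 4 gives $e_{(s)}\le\tau_s$ for $s\in\mathcal S$. For finite $p$, grouping the ranks into dyadic intervals gives

$$\sum_ie_{(i)}^p\le\sum_{s\in\mathcal S}s\,\tau_s^p=\epsilon^p .$$

For $p=\infty$, we have $e_{(1)}\le\tau_1=\epsilon$.

If task $t$ is the next to fail, condition 1 gives $e_t(\hat h)>\epsilon/2$. Thus $D+1$ failures would give an $\ell_p$-independent sequence of length $D+1$, which is impossible.

**Sample and space complexity.** The tests use $O(T\bar b/\epsilon^2)$ samples. By condition 5, the checks contain at most

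$$\sum_{s\in\mathcal S}3Dq_sm_s\lesssim\frac{J^{2/p}}{\epsilon^2}\sum_{s\in\mathcal S}Ds^{2/p-1}\big(\bar a+\min\{s,\bar a\}\bar b\big)\le\frac{J^3V_p(D,\bar a,\bar b)}{\epsilon^2}$$

examples. ∎

### B.2 Infinite classes

Assume, as WZV do, that the classes are permissible and minimizers exist. Let $\mathcal C(\mathcal H,\cdot)$ and $\mathcal C(\mathcal F,\cdot)$ be the covering-number capacities of Baxter (2000).

We use his uniform convergence theorem, in the form given in Appendix B.2 of WZV. Suppose that each of $s$ tasks supplies at least

$$\frac{64}{s\alpha^2}\Big(\log\mathcal C(\mathcal H,\tfrac\alpha{32})+s\log\mathcal C(\mathcal F,\tfrac\alpha{32})+\log\tfrac4{\delta_0}\Big)+\frac{16}{\alpha^2}$$

samples. Then, with probability at least $1-\delta_0$, the average empirical risk of every $(h,f_1,\dots,f_s)$ is within $\alpha$ of its average risk.

Let $a,b$ be the log capacities at scale $\epsilon/(128JD)$. Set $q_s=1$ and multiply all sample sizes by a large constant. Regard all samples $S_{t,s}$ as drawn in advance. Apply the theorem to every set of $s$ tasks, with $\alpha=\tau_s/2$ and $\delta_0=e^{-\Lambda}T^{-s}$.

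A violation of condition 3 or 4 would give an average deviation above $\tau_s/2$, so both hold. Condition 1 follows from the theorem with one task and one representation. Condition 2 is unchanged, and condition 5 is trivial. The rest of the proof applies, with overhead

$$\sum_{s\in\mathcal S}Dm_s\lesssim\frac{J^3}{\epsilon^2}\big(D^{\max\{1,2/p\}}\bar a+D^{1+2/p}\bar b\big).$$

## Appendix C: Supplementary material for the lower bound

We construct the instances, bound their dimension, and bound the cost of a block of tasks. Two auxiliary lemmas are proved in Appendix C.5.

### C.1 Construction

The parameters are integers $G,\lambda\ge1$ with $T'=G\lambda\le T$, an integer $r\ge0$, multiples $n,k\ge16$ of $8$, and $\gamma\in(0,\epsilon]$. Put

$$\mu=32\epsilon,\qquad K=20T^2Q .$$

Split $[T']$ into $G$ consecutive *blocks* of length $\lambda$. Tasks after $T'$ repeat task $T'$ and play no role.

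For a uniform $z\in\{\pm1\}^m$ and a fixed $w$, Hoeffding's inequality gives

$$\Pr\big(\Delta(z,w)<\tfrac14\big)\le e^{-m/8}.\tag{2}$$

Greedy packing therefore yields at least $e^{n/8}$ vectors in $\{\pm1\}^n$ at pairwise distance at least $1/4$. Call one of them $u_0$, and let $\mathcal U$ contain the others. Then $|\mathcal U|\ge e^{n/16}$. Also let

$$\mathcal W_0=\big\{w\in\{\pm1\}^k:\ \min\{\Delta(w,\mathbf 1),\Delta(w,-\mathbf 1)\}\le\tfrac18\big\}.$$

**Data model.** The input space is the disjoint union of $\mathcal X_1=[n]$ and $\mathcal X_2=[k]$. The marginal $P_X$ gives each part mass $1/2$, spread uniformly. A label is a pair $(\pi,\sigma)\in[K]\times\{\pm1\}$, and we call $\pi$ its *name*.

A prediction is a pair $(\pi,v)$ with $0<|v|\le1$. It has loss $0$ on the label $(\pi,\operatorname{sign}v)$ and loss $1$ on all others. Under $P_g$, if $g(x)=(\pi,v)$, the label is $(\pi,\sigma)$ with $\mathbb E[\sigma\mid x]=v$. Thus $g$ is Bayes optimal. Predicting the wrong sign at $x$ adds $|v|$ to the conditional risk, and predicting the wrong name adds at least $|v|$. Only finitely many pairs are used, so we identify them with real numbers and give other predictions loss $1$.

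The predictor with *name* $\pi$, *pattern* $u\in\{\pm1\}^n$, *key* $z\in\{\pm1\}^k$ and *margins* $(\alpha,\beta)$ is

$$g(x)=\begin{cases}(\pi,\alpha u(x)),&x\in\mathcal X_1,\\(\pi,\beta z(x)),&x\in\mathcal X_2.\end{cases}$$

Its losses do not depend on its margins.

**Heads.** The heads are indexed by $[K]\times\mathcal W$, with $\mathcal W$ given below. A representation is a vector of predictors with one coordinate per head, and each head reads its own coordinate. Coordinate $(\pi,w)$ always has name $\pi$.

**Hidden variables.** Draw distinct names $\pi_1,\dots,\pi_{T'}$ uniformly. Independently, draw i.i.d. uniform patterns $u_1,\dots,u_{T'}\in\mathcal U$. Independently again, draw uniform keys $z_1,\dots,z_{T'}\in\{\pm1\}^k$ in one of two ways. The table also defines, for each block $B$, a set $\Omega_B$ and a map $\zeta$ used by the decoys.

| | Shared version ($r=0$) | Separate version |
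|---|---|---|
| Keys | equal within a block, independent across blocks | independent across tasks |
| $\mathcal W$ | a singleton | $\{\pm1\}^k$ |
| $\Omega_B$ | $\{\pm1\}^k$ | subsets of $B$ of size at most $r$ |
| $\zeta(\omega,j,w)$ | $\omega$ | $w$ if $j\in\omega$ or $w\in\mathcal W_0$; otherwise $\mathbf 1$ |

**Representations.** Every coordinate not specified below has pattern $u_0$ and key $\mathbf 1$.

- **The target $h^*$.** Coordinates with name $\pi_j$ have pattern $u_j$, key $z_j$ and margins $(\mu,\gamma)$. All other margins are $\epsilon/4$.
- **Checkpoints.** Each block $B$ except the last has a checkpoint. It has pattern $u_j$ and key $z_j$ on name $\pi_j$, for every $j\le\max B$. All its margins are $\epsilon/4$.
- **Decoys.** For each block $B$ and each $t\in B$, $u\in\mathcal U$ and $\omega\in\Omega_B$, there is a decoy $h_{t,u,\omega}$ of *level* $t$. All its margins are $\epsilon/2$. The pattern and key of its coordinate $(\pi_j,w)$ are

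$$\begin{cases}(u_j,\ z_j),&j<\min B,\\(u_j,\ \zeta(\omega,j,w)),&\min B\le j<t,\\(u,\ \zeta(\omega,t,w)),&j=t.\end{cases}$$

The class $\mathcal H$ consists of the target, the checkpoints and the *admitted* decoys. In the shared version, $h_{t,u,\omega}$ is admitted if $\Delta(\omega,z_t)\ge1/4$. In the separate version, all decoys are admitted.

Task $t$ uses $h^*$ and a head with name $\pi_t$. Its Bayes risk is $\frac12-\frac{\mu+\gamma}4$, which reveals no hidden variable.

**Ties.** A name is *active* in a representation if its pattern differs from $u_0$. The oracle prefers fewer active names, then representations whose margins all equal $\epsilon/2$, and then the lexicographically first. This rule does not depend on the hidden variables.

*Remark.* The Bayes classifier is unique, although the $0$–$1$ loss does not identify margins. To make the predictor itself unique almost everywhere, record its margins as a non-label value at one extra input of probability zero, and predict plain labels elsewhere. Examples at the extra input have loss $1$ for all predictors in the class, so the proofs are unchanged.

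### C.2 Bounding the dimension

Call a key $z$ *balanced* if $\Delta(z,\mathbf 1)\in[3/8,5/8]$. A balanced key has distance at least $1/4$ from every member of $\mathcal W_0$.

**Lemma C.1.** In the separate version, assume that all keys are balanced. In both versions, $\Xi_p\le G\lambda$ for all $p$, and

$$\Xi_p\le G\big(1+r+(8\epsilon/\gamma)^p\big)\qquad\text{for }p<\infty .$$

*Proof.* If $f\circ h$ has margins at most $\epsilon/2$, then $f\circ h'$ has excess risk at most $\epsilon/2$ under $P_{f\circ h}$, for every $h'$. Such a pair $(h,f)$ cannot occur in an independent sequence. A nonempty independent sequence therefore has center $h^*$, and each of its terms is one of the tasks $j\in[T']$.

Let $h'$ have pattern $u'$ on name $\pi_j$, and key $z'_w$ at coordinate $(\pi_j,w)$. Heads with other names have risk $1$ on task $j$, so

$$e_j(h')=\frac\mu2\Delta(u',u_j)+\frac\gamma2\min_w\Delta(z'_w,z_j).\tag{3}$$

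This is at most $\epsilon/2$ if $u'=u_j$, and at least $4\epsilon$ otherwise. A witness thus has the wrong pattern on its own task and the right pattern on all preceding tasks. In particular, no task repeats, which proves the first bound.

Suppose that a block $B$ contributes $m\ge2$ terms, and consider the witness of the last one. It has both a right and a wrong pattern within $B$, so it is a decoy with level in $B$.

In the shared version, its key has distance at least $1/4$ from the true key on each of the other $m-1$ tasks. In the separate version, the same holds for all its keys on these tasks, except on at most $r$ tasks in $\omega$. By (3),

$$(m-1-r)(\gamma/8)^p\le\epsilon^p .$$

Summing the resulting bound on $m$ over the blocks completes the proof. ∎

### C.3 The cost of a block

Put $M_1=n/(32\mu^2)$ and $M_2=k/(512\gamma^2)$.

**Lemma C.2.** Suppose that $Q\le e^{k/256}$. Fix a $Q$-bounded learner and a block $B$. Consider the event that the learner is accurate on all tasks of $B$ and draws at most $\min\{\lambda M_1,(r+1)M_2\}$ samples from them. Over the hidden variables, the samples and the learner's coins, this event has probability at most

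$$\frac{TQ}{K-T}+\lambda e^{-n/64}+\lambda e^{-k/1024}.$$

*Proof.* We couple the real run to a run with a simpler oracle.

**Reference run.** Let $\mathcal H_{<B}$ contain the members of $\mathcal H$ with fewer than $\min B$ active names. It depends only on the hidden variables of earlier blocks. For $t\in B$, let

$$\mathcal H_t=\mathcal H_{<B}\cup\{h_{t',u,\omega}:\ t'\in B,\ t'\le t,\ u\in\mathcal U,\ \omega\in\Omega_B\},$$

including decoys that are not admitted. This class is determined by $\pi_1,\dots,\pi_t$, by $u_1,\dots,u_{t-1}$, and by the keys of earlier blocks.

The reference run uses the same coins and the same stream of samples for each task as the real run. Its oracle optimizes over $\mathcal H_{<B}$ before block $B$, and over $\mathcal H_t$ during task $t\in B$. The run stops at the end of $B$.

A query made during task $t$ is *premature* if it contains a name $\pi_j$ with $j>t$ and $j\ge\min B$.

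For a dataset $S$, define $v_{S,j}\in\mathbb R^k$ by letting $v_{S,j}(x)$ be the sum of $\sigma$ over the examples $(x,(\pi_j,\sigma))$ in $S$, for $x\in\mathcal X_2$. The empirical risk of a predictor with name $\pi_j$ depends on its key $z$ only through the additive term $-\langle z,v_{S,j}\rangle/(2|S|)$.

A query during task $t\in B$ *exposes* a task $j\in B$ with $j\le t$ if one of its datasets $S$ satisfies

$$\langle z_j,v_{S,j}\rangle>\max_{w\in\mathcal W_0}\langle w,v_{S,j}\rangle .$$

In the separate version, a query during $B$ is *revealing* if it exposes more than $r$ tasks. In the shared version, it is *revealing* if its reference answer is a decoy that is not admitted.

**Coupling.** We claim that the two oracles agree on every query that is neither premature nor revealing. A head whose name is absent from $S$ has empirical risk $1$. Hence $R_S(h)$ depends only on the patterns and keys of $h$ at names present in $S$.

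Suppose first that the query precedes $B$. Every member of $\mathcal H\setminus\mathcal H_{<B}$ then has the same values $R_S$ as the checkpoint of the preceding block. That checkpoint lies in $\mathcal H_{<B}$ and is preferred in a tie. The answers therefore agree.

Now suppose that the query is made during $t\in B$. We show that every $h\in\mathcal H\setminus\mathcal H_t$ has a counterpart $h'\in\mathcal H_t$ with $R_S(h')\le R_S(h)$ for all datasets $S$ in the query.

If $h=h_{t',u,\omega}$ with $t'\in B$ and $t'>t$, take $h'=h_{t,u_t,\omega}$. Every other such $h$ has the same patterns and keys as $h^*$ on the names in the query. For these, we distinguish the versions.

- In the shared version, take $h'=h_{t,u_t,z_t}$.
- In the separate version, let $\omega$ be the set of tasks that the query exposes. Then $|\omega|\le r$, and we take $h'=h_{t,u_t,\omega}$. For an exposed task $j$, some head of $h'$ has key $z_j$. For an unexposed $j\in B$ with $j\le t$, and for each dataset, some key in $\mathcal W_0$ does at least as well as $z_j$. On all other names in the query, $h'$ has the patterns and keys of $h^*$.

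Since $\Psi$ is nondecreasing, $h'$ has objective value at most that of $h$. The tie rule prefers every member of $\mathcal H_t$ to every member of $\mathcal H\setminus\mathcal H_t$. So the reference answer is the preferred minimizer over $\mathcal H\cup\mathcal H_t$. It belongs to $\mathcal H$, because the query is not revealing. This proves the claim.

We next bound three events in the reference run.

**Guessing a name.** Fix $j$ with $\min B\le j\le T'$. The part of the run before task $j$ is determined by $\pi_1,\dots,\pi_{j-1}$ and by variables independent of the names. Given these, $\pi_j$ is uniform on at least $K-T$ values, and the queries contain at most $Q$ names. A premature query therefore occurs with probability at most $TQ/(K-T)$.

**Guessing a pattern.** Fix $t\in B$. Up to the end of task $t$, the run depends on $u_t$ only through the samples of task $t$ that fall in $\mathcal X_1$. Stop the run if it is about to exceed $M_1$ samples from this task.

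An accurate output must predict $(\pi_t,u_t(x))$ on all but a $2\epsilon/\mu=1/16$ fraction of $\mathcal X_1$. A given output meets this condition for at most one pattern in $\mathcal U$. By Lemma C.3, the probability of an accurate output after at most $M_1$ samples is at most

$$\big(e^{-n/16}e^{M_1\mu^2}\big)^{1/2}=e^{-n/64}.\tag{4}$$

**Guessing a key.** The reference run depends on the keys of $B$ only through samples from $B$ that fall in $\mathcal X_2$.

In the shared version, stop the run if it is about to exceed $M_2$ samples from $B$. A revealing query requires the key to lie at distance less than $1/4$ from one of at most $Q$ returned vectors $\omega$. By (2), these keys have uniform measure at most $Qe^{-k/8}\le e^{-k/256}$. Lemma C.3 bounds the probability of a revealing query before the stop by

$$\big(e^{-k/256}e^{M_2\gamma^2}\big)^{1/2}=e^{-k/1024}.$$

In the separate version, fix $j\in B$ and stop the run if it is about to exceed $M_2$ samples from task $j$. The queries contain at most $Q$ datasets. By Lemma C.4, the keys that these datasets would expose have measure at most $Qe^{-k/128}\le e^{-k/256}$. By Lemma C.3, task $j$ is exposed before the stop with probability at most $e^{-k/1024}$.

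In either version, outside an event of probability $\lambda e^{-k/1024}$, any revealing query is preceded by more than $(r+1)M_2$ samples from $B$.

**Conclusion.** Exclude all the events above. If the reference run makes a revealing query, the runs agree until the first such query is posed. The real run then draws more than $(r+1)M_2$ samples from $B$. Otherwise the runs agree through the end of $B$, and accuracy on all its tasks requires more than $\lambda M_1$ samples. ∎

### C.4 Proof of Theorem 3

Take $c\le1/2048$ small and $C$ large. Set $n=8\lfloor a/32\rfloor$. Set $k=n$ in the shared version and $k=8\lfloor b/32\rfloor$ in the separate version. Then $n\ge a/8$ and $k\ge b/8$, so $Q\le e^{k/256}$. We will always choose $r\le a/(4\log2T)$.

**Class sizes.** We have $2^n\le e^{a/4}$. Also $|\Omega_B|\le e^{a/4}$, since in the separate version $|\Omega_B|\le(2T)^r$. Therefore

$$|\mathcal H|\le2Te^{a/2}\le e^a,\qquad|\mathcal F|\le20T^2Qe^{b/4}\le e^b .$$

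**Fixing an instance.** Sum Lemma C.2 over the blocks. The probability of being accurate on all tasks with at most

$$G\min\{\lambda M_1,(r+1)M_2\}\tag{5}$$

samples is at most $\frac1{19}+Te^{-n/64}+Te^{-k/1024}\le\frac14$.

By Hoeffding's inequality, all keys are balanced with probability at least $1-2Te^{-k/32}\ge\frac12$. Some fixed instance with balanced keys therefore has success probability at most $\frac12$ within the budget (5). Lemma C.1 applies to this instance.

**Choice of parameters.** Assume for now that $D\le T$, and fix $s\in[D]$.

*Case 1: $s^{1/p}\le24$.* This includes $p=\infty$. Use the shared version with $G=D$, $\lambda=1$ and $\gamma=\epsilon$. Then $\Xi_p\le D$, and (5) is $\Omega(Da/\epsilon^2)$. This suffices for the present $s$, because $a\ge b$ gives

$$Ds^{2/p-1}(a+sb)\le2\cdot24^2\,Da .$$

*Case 2: $s^{1/p}>24$.* Here $p$ is finite and $s>24$. Set

$$\gamma=24\epsilon s^{-1/p},\qquad G=\lfloor D/s\rfloor,\qquad\lambda=\lfloor T/G\rfloor .$$

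Then $\gamma<\epsilon$, $G\ge D/(2s)$ and $T/2\le G\lambda\le T$. In the separate version, set

$$r=\Big\lfloor\min\Big\{\frac s3,\frac{a}{4\log2T}\Big\}\Big\rfloor .$$

Since $(8\epsilon/\gamma)^p=s/3^p\le s/3$, Lemma C.1 gives $\Xi_p\le G(1+2s/3)\le D$ in both versions. The budget (5) is at least a constant times

$$\frac1{\epsilon^2}\min\big\{Ta,\ Ds^{2/p-1}(r+1)k\big\}.$$

In the shared version, $(r+1)k\gtrsim a$. In the separate version, $(r+1)k\gtrsim\min\{s,a/\log2T\}\,b$. The larger of the two resulting bounds is at least half their sum. Maximizing over $s$ gives the second term of the theorem.

If $D>T$, apply Case 1 with $T$ in place of $D$ and $s=1$. This gives $\Omega(Ta/\epsilon^2)$, which again covers the second term.

**The term $Tb$.** Build $\mathcal U$ with $n=8\lfloor b/32\rfloor$. Take a single representation, with one coordinate for each $u\in\mathcal U$. That coordinate has name $1$, pattern $u$, key $\mathbf 1$ and margins $(\mu,\epsilon)$. Then $|\mathcal F|\le e^b$ and $\Xi_p=0$, and the oracle reveals nothing.

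Give the tasks independent uniform heads. The argument for (4) shows that, outside an event of probability $Te^{-n/64}\le1/2$, accuracy on all tasks requires more than $TM_1\gtrsim Tb/\epsilon^2$ samples. By averaging, the same holds for some fixed task sequence.

Choosing the instance that gives the larger of the two terms, and decreasing $c$, proves the theorem. ∎

### C.5 Auxiliary lemmas

**Lemma C.3.** Let $\theta\in\{\pm1\}^d$ have law $\Pi$, and let $\nu\in[0,1]$. Given $\theta$, draw $m$ i.i.d. pairs $(x_i,\sigma_i)$, with $x_i$ uniform on $[d]$, $\sigma_i\in\{\pm1\}$ and $\mathbb E[\sigma_i\mid x_i,\theta]=\nu\theta(x_i)$. Let the set $A$ be computed from these pairs and independent randomness. If $\Pi(A)\le\beta$ always, then

$$\Pr(\theta\in A)\le\big(\beta e^{m\nu^2}\big)^{1/2}.$$

*Proof.* Let $\Pr_0$ be the law under which the $\sigma_i$ are independent fair signs. Under this law $A$ is independent of $\theta$, so $\Pr_0(\theta\in A)\le\beta$. The likelihood ratio is $\rho=\prod_i(1+\nu\sigma_i\theta(x_i))$, and $\mathbb E_0\rho^2=(1+\nu^2)^m$. Apply Cauchy–Schwarz to $\Pr(\theta\in A)=\mathbb E_0[\rho\,\mathbb 1\{\theta\in A\}]$. ∎

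In Lemma C.2, $\theta$ is the pattern or key being guessed. The stopped run can be simulated from $\lfloor M_1\rfloor$ or $\lfloor M_2\rfloor$ such pairs. The other hidden variables, the other samples, and the choices between $\mathcal X_1$ and $\mathcal X_2$ are part of the independent randomness.

**Lemma C.4.** For every $v\in\mathbb R^k$ and uniform $z\in\{\pm1\}^k$,

$$\Pr\Big(\langle z,v\rangle>\max_{w\in\mathcal W_0}\langle w,v\rangle\Big)\le e^{-k/128}.$$

*Proof.* Let $I$ index the $k/8$ largest values $|v_i|$, and let $\tau=\min_{i\in I}|v_i|$. Choose $w$ to match the signs of $v$ on $I$. Outside $I$, let $w$ be the constant sign that makes $\sum_{i\notin I}w_iv_i\ge0$. Then $w\in\mathcal W_0$, so the maximum is at least $\sum_{i\in I}|v_i|$.

If $\tau=0$, this sum equals $\|v\|_1$ and the event is empty. Otherwise, put $\xi_i=z_i\operatorname{sign}(v_i)$ for $i\in I$. The event implies

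$$0<\sum_{i\in I}|v_i|(\xi_i-1)+\sum_{i\notin I}z_iv_i\le\tau\Big(\sum_{i\in I}\xi_i+\sum_{i\notin I}z_i\frac{v_i}{\tau}-\frac k8\Big).$$

The two sums on the right contain $k$ independent signs with coefficients in $[-1,1]$. By Hoeffding's inequality, their total exceeds $k/8$ with probability at most $\exp(-(k/8)^2/(2k))=e^{-k/128}$. ∎
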